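# Sharp Estimates of the Number of Heaviside Units and of Output Weights for Functions of Bounded Hardy–Krause Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $d\ge2$, we study approximation of the unit ball of Hardy–Krause variation on $[0,1]^d$ by one-hidden-layer networks of Heaviside perceptrons. For $2\le p<\infty$, the worst-case $L_p$ error with $n$ units has exact order $n^{-1/2-1/(2d)}$, and the lower bound allows arbitrary weights. This is the rate known for bounded variation with respect to half-spaces, although that variation can be infinite on our class. For $1\le p<\infty$, we also determine the asymptotics, including the constant, of the worst-case sum of absolute output weights needed for error $\varepsilon$. It grows as $(\log 1/\varepsilon)^{2\lfloor d/2\rfloor}$.

**Keywords.** Heaviside networks, number of hidden units, Vitali and Hardy–Krause variation, variation with respect to half-spaces, lower bounds

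## 1 Introduction

Many estimates of the size of a one-hidden-layer network begin by bounding the variation of the target with respect to half-spaces, a norm introduced by Barron (1992). Kůrková, Kainen and Kreinovich (1997) bounded it by flows through hyperplanes. For odd $d$ and compactly supported $f\in C^d(\mathbb R^d)$, they deduced an $L_2$ error of order $n^{-1/2}$ with $n$ perceptrons. Kainen et al. (2007) relaxed the support condition.

Makovoz (1996) improved the rate for bounded variation with respect to half-spaces to $n^{-\alpha}$, where
$$\alpha=\frac12+\frac1{2d}.$$
Ma et al. (2022) treated the uniform norm. Siegel and Xu (2024) showed that the exponent is optimal under a restriction on the weights. For unrestricted weights, dimension counting gives the lower bound $(n\log n)^{-\alpha}$ (see Mao et al., 2024).

Kůrková et al. also considered the classical extension of total variation to several variables, due to Vitali. For a smooth function it is the integral of $|\partial_1\cdots\partial_df|$, so it involves just one of the derivatives that their theorems require. They observed that an oblique half-plane has infinite Vitali variation. We study the opposite direction: how much of their theory survives when only this classical variation is bounded?

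The estimate of the number of units survives, even in Makovoz's stronger form. On the unit ball of Hardy–Krause variation, which is Vitali variation with boundary terms, the worst-case $L_p$ error of Heaviside networks has exact order $n^{-\alpha}$ for $d\ge2$ and $2\le p<\infty$ (Theorem 5.1). The class is too small for counting arguments to give the lower bound. We instead construct a smooth function that is nearly orthogonal to every small network, whatever its weights (Theorem 4.1).

The estimate of variation with respect to half-spaces does not survive. We find the exact asymptotic growth of the output weights as the error tends to zero (Theorem 3.1). The power of the logarithm is $d$ in even dimensions and $d-1$ in odd ones.

Section 2 contains notation and a sampling estimate. Section 3 compares the two variations, Section 4 describes the example, and Section 5 gives the rates. Section 6 discusses related work and limitations. The proofs are collected in Section 7.

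## 2 Approximation of convex combinations of small sets

Throughout, $d\ge2$, $J=[0,1]^d$, and $\vartheta$ is the indicator of $[0,\infty)$. Let $\mathcal N_n$ be the set of networks
$$g(x)=\sum_{i=1}^nw_i\,\vartheta(e_i\cdot x+b_i),\qquad e_i\in S^{d-1},\quad w_i,b_i\in\mathbb R.$$
We call $\sum|w_i|$ the *total weight*, and put
$$E_n(f)_p=\inf_{g\in\mathcal N_n}\|f-g\|_{L_p(J)}.$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d$, $p$ and fixed auxiliary functions. Our Fourier transform is $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$.

We use the following theorem of Chazelle and Welzl (1989), in the form that follows from Haussler (1995); see Matoušek (1999), Section 5.4.

**Theorem 2.1** *Let $\mathcal S$ be a family of subsets of a set $X$ of even cardinality $K$. Suppose that, for every $m\ge1$, any $m$ members of $\mathcal S$ divide $X$ into at most $C_0m^d$ membership classes. Then $X$ can be split into pairs so that each member of $\mathcal S$ separates at most $C_1K^{1-1/d}$ pairs, where $C_1$ depends only on $C_0$ and $d$.*

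Random halving along such pairs is due to Matoušek et al. (1993). We need a version that benefits from small volume.

**Proposition 2.2** *Let $2\le p<\infty$ and $h>0$. Let $\mathcal A$ be a family of Borel subsets of $J$, each of volume at most $h$, with at most $C_0m^d$ distinct traces on any $m$ points. Let $f$ lie in the $L_p$-closed convex hull of $\{\pm1_A:A\in\mathcal A\}$. For every $N\ge1$ there is a linear combination $g$ of $2N$ of these indicators, with absolute coefficients summing to at most $1$, such that*
$$\|f-g\|_p\le C(C_0,d,p)\,N^{-\alpha}\min\{1,N^{1/d}h\}^{1/p}.$$

The trace condition holds for half-spaces. It also holds, uniformly in $h$, for the family of slabs
$$\{x\in J:0\le x_1+a\cdot(x_2,\dots,x_d)-s<h\},\qquad(a,s)\in\mathbb R^d.\tag{1}$$
Indeed, $m$ points determine $2m$ hyperplanes in the space of parameters $(a,s)$. Each slab has volume at most $h$, and its indicator belongs to $\mathcal N_2$.

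## 3 Total variation and variation with respect to half-spaces

Put $Q(x)=\prod_{i=1}^d\vartheta(x_i)$. Let $\mathcal T$ be the class of functions
$$f(x)=\int_JQ(x-y)\,d\nu(y),\qquad x\in J,\tag{2}$$
where $\nu$ is a signed Borel measure with $|\nu|(J)\le1$. These are the right-continuous functions for which $|f(0)|$ plus the Hardy–Krause variation anchored at $0$ is at most $1$ (Aistleitner & Dick, 2015). If $f\in C^d(\mathbb R^d)$ is supported in $J$, then (2) holds with $d\nu=\partial_1\cdots\partial_df\,dy$. In that case $|\nu|(J)$ is the total variation $T(f,J)$ of Kůrková et al. (1997).

Their flow through the hyperplane $H_{eb}=\{x:e\cdot x+b=0\}$ is $w_f(e,b)=\int_{H_{eb}}D_e^{(d)}f$. Since $\partial_i-e_iD_e$ is tangent to $H_{eb}$,
$$e_1\cdots e_d\;w_f(e,b)=\int_{H_{eb}}\partial_1\cdots\partial_df.$$
Thus total variation controls the flows up to the nonintegrable factor $1/|e_1\cdots e_d|$. The next theorem measures the loss that remains when all representations on $J$ are allowed.

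Let $W_p(f,\varepsilon)$ be the infimum of the total weights of networks $g$, of any size, with $\|f-g\|_{L_p(J)}\le\varepsilon$. Let $f_*\in\mathcal T$ be the indicator of $[\frac12,1]^d$.

**Theorem 3.1** *Let $d\ge2$, $1\le p<\infty$ and $\gamma=2\lfloor d/2\rfloor$. As $\varepsilon\to0$,*
$$\sup_{f\in\mathcal T}W_p(f,\varepsilon)\sim W_p(f_*,\varepsilon)\sim\frac2{\gamma!}\binom d\gamma\left(\frac p\pi\log\frac1\varepsilon\right)^{\gamma}.$$

In particular, no multiple of $\int_{\mathbb R^d}|\partial_1\cdots\partial_df|$ bounds variation with respect to half-spaces on $J$, even for smooth compactly supported $f$. Mollifications of the indicator of $[\frac12,2]^d$ are counterexamples.

## 4 A function nearly orthogonal to all small networks

Our example is a wave of frequency about $K$, concentrated in a tube of radius about $1/K$ and oscillating along its axis.

**Theorem 4.1** *Let $d\ge2$. For every sufficiently large integer $K$ there is a real $C^\infty$ function $f$, compactly supported in the interior of $J$, such that:*

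*(i) every partial derivative of $f$ of order $d$ has $L_1$-norm at most $1$, so $f\in\mathcal T$;*

*(ii) $\|f\|_2\asymp K^{-(d+1)/2}$;*

*(iii) for all $n\ge1$ and $g\in\mathcal N_n$,*
$$\Big|\int_Jfg\Big|\lesssim\sqrt{\frac n{K^d}}\;\|f\|_{L_2(J)}\|g\|_{L_2(J)}.$$
*The constants depend only on $d$.*

By (i), the integrals $\iint|w_f|\,db\,de$ are bounded independently of $K$. For odd $d$, these functions therefore also have bounded constant $B_f$ in Theorem 5.1 of Kůrková et al. (1997). Taking $K$ to be a large multiple of $n^{1/d}$ shows that their estimate cannot be improved to $B_f\cdot o(n^{-\alpha})$ uniformly in $f$, even with unrestricted weights.

## 5 Exact rates of approximation by neural networks

**Theorem 5.1** *Let $d\ge2$ and $2\le p<\infty$. There are $c,C>0$, depending only on $d$ and $p$, such that for all $n\ge1$*
$$c\,n^{-\frac12-\frac1{2d}}\le\sup_{f\in\mathcal T}E_n(f)_p\le C\,n^{-\frac12-\frac1{2d}}.$$
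*The lower bound holds already for the smooth members of $\mathcal T$ supported in the interior of $J$. The upper bound is achieved with total weight $O(\log^d(n+1))$.*

For even $d$, Theorem 3.1 shows that these networks are optimal in order in both size and total weight. The upper bound extends to every bounded measurable sigmoidal activation $\sigma$, since $\sigma(m(e\cdot x+b))\to\vartheta(e\cdot x+b)$ in $L_p(J)$ as $m\to\infty$.

The restriction to finite $p$ is necessary.

**Proposition 5.2** *For $d\ge2$ and every $n$, $E_n(f_*)_\infty\ge1/4$.*

## 6 Discussion

Theorem 5.1 separates one hidden layer from two on a classical function class. Every probability distribution function on $J$ is within $O(n^{-1}(\log n)^{d-1/2})$, uniformly, of an average of $n$ translates of $Q$ (Aistleitner et al., 2018). Each translate is computed by $d+1$ Heaviside units in two hidden layers. So two layers achieve nearly $n^{-1}$ on $\mathcal T$, while the exponent for one layer tends to $1/2$ as $d$ grows.

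The metric entropy of $\mathcal T$ in $L_2$ has order $1/\varepsilon$ up to logarithms (Blei et al., 2007). Comparing it with the number of network parameters can therefore give only a lower bound near $n^{-1}$.

The closest structural lower bound known to us is that of Wang (2026). It uses packets localized in direction and bias, for ReLU powers on critical Besov classes. It assumes bounded total weight, and its direction–bias estimate loses logarithmic factors. Theorem 3.1 rules out that assumption here. Lemma 7.4 makes it unnecessary, and a rank argument avoids the logarithms.

Shallow networks on classes with bounded second-order mixed derivatives were studied by Liu et al. (2024). Reduction to finitely many directions appears in Petrushev (1998), and equally spaced slopes are familiar from the linograms of Edholm and Herman (1987).

Theorem 3.1 has qualitative predecessors. Zaitsev (1994) constructed planar distributions that are close on all half-planes but far apart on a quadrant. Ongie et al. (2020) exhibited compactly supported piecewise linear functions of infinite ReLU representation cost.

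Our constants depend on $d$, the function giving the lower bound in Theorem 5.1 depends on $n$, and that bound concerns Heaviside units only. We do not determine the order of $\sup_{\mathcal T}E_n(f)_p$ for $p<2$. For odd $d$, we do not decide whether the optimal rate is compatible with total weight $O(\log^{d-1}n)$.

## 7 Proofs

Fix an even $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. Fix a smooth even partition of unity $\psi_1,\dots,\psi_d$ on $S^{d-1}$ with $|e_j|\ge1/(2d)$ on the support of $\psi_j$.

We repeatedly use a consequence of the Hahn–Banach and Fubini theorems. For $p<\infty$, an integral of indicators against a signed measure of total variation $B$ lies in $B$ times their closed symmetric convex hull in $L_p(J)$.

**Proof of Proposition 2.2.**
Separate positive and negative coefficients, and approximate convex combinations by averages. It then suffices to reduce an average of $K=2^rN$ indicators, with repetitions allowed, to an average of $N$.

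Apply Theorem 2.1 to the sets $\{i:x\in A_i\}$, $x\in J$. The number $s(x)$ of separated pairs satisfies $s(x)\lesssim K^{1-1/d}$ and $\int_Js\le Kh$. Keep one member of each pair, independently at random. By Khintchine's inequality, the change $D$ in the average satisfies
$$\mathbb E\|D\|_p^p\lesssim K^{-p}\int_Js^{p/2}\lesssim K^{-\alpha p}\min\{1,K^{1/d}h\}.$$
Choose an outcome obeying this bound and repeat. Since $\alpha>1/(dp)$, the errors at $K=2N,4N,\dots$ sum to the asserted bound. □

**Lemma 7.1** *Let $m$ be a Schwartz function on $\mathbb R$.*

*(i) Uniformly in $t>0$,*
$$\int_0^\infty m(\log\tau)\sin(\tau t)\frac{d\tau}\tau=\frac\pi2m(-\log t)+O(\|m'\|_\infty).$$

*(ii) The function $I(t)=\int_0^\infty m(\log\tau)\cos(\tau t)\,d\tau/\tau$ has total variation on $\mathbb R$ at most $2\|m\|_1+O(\|m'\|_1+\|m''\|_1)$.*

**Proof.**
Put $t=e^{-v}$ and let $\mathrm{Si}$ be the sine integral. Integration by parts turns the integral in (i) into $\int m'(v+w)(\frac\pi2-\mathrm{Si}(e^w))\,dw$. The second factor differs from $\frac\pi21_{w<0}$ by an integrable function, which proves (i).

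The function $I$ is even and continuous, and
$$\frac d{dv}I(e^{-v})=\int m'(v+w)\cos(e^w)\,dw.$$
Write $\cos(e^w)=1_{w<0}+r_1+r_2'$ with $r_1,r_2\in L_1$. For this, take $r_2$ smooth, zero for $w<0$, and equal to $e^{-w}\sin(e^w)$ for $w>1$. Integration by parts and Young's inequality give (ii). □

For a function $G$ on $\mathbb R^r$, let $\|G\|_\sharp$ be the infimum of the total variations of signed measures $\mu$ on nonconstant affine functions such that
$$G(x)=\tfrac12\int\operatorname{sgn}A(x)\,d\mu(A)\quad\text{a.e.},\qquad\int d\mu=0.$$
This quantity is subadditive and invariant under invertible affine substitutions. Since $\int d\mu=0$, we may replace $\frac12\operatorname{sgn}$ by $\vartheta$.

For a real Schwartz function $G$, Fourier inversion in polar coordinates gives $G(x)=\int_{S^{r-1}}\Psi_e(e\cdot x)\,de$, where
$$\Psi_e(t)=\frac1{2(2\pi)^r}\int_{\mathbb R}\hat G(\tau e)|\tau|^{r-1}e^{i\tau t}d\tau.$$
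These profiles vanish at $\pm\infty$, so
$$\|G\|_\sharp\le\int_{S^{r-1}}\|\Psi_e'\|_1\,de.\tag{3}$$
Because $\|u\|_1\lesssim\|\hat u\|_{H^1}$ on $\mathbb R$, the right side is bounded on bounded subsets of Schwartz space.

**Lemma 7.2** *Let $r\ge1$, $1\le p<\infty$ and $s_r(x)=2^{-r}\prod_{i\le r}\operatorname{sgn}x_i$. Let $\chi\in C_c^\infty(\mathbb R^r)$ be real and equal to $1$ near $0$. For $L\ge2$ there is $G_L$ with*
$$\|\chi s_r-G_L\|_{L_p(\mathbb R^r)}\lesssim L^{r-1}e^{-L/p},\qquad\|G_L\|_\sharp\lesssim L^r.$$
*If $r$ is even, then $\|G_L\|_\sharp\le2L^r/(\pi^rr!)+O(L^{r-1})$.*

**Proof.**
Take an even $\phi\in C_c^\infty(-1,1)$ with integral $1$. Put $u(t)=t\phi(t)$ and $u_0(t)=\int_0^t\phi$. Then
$$\tfrac12\operatorname{sgn}t=u_0(t)+\int_0^\infty u(e^kt)\,dk.$$
Consequently,
$$s_r=\sum_{S\subseteq\{1,\dots,r\}}\int_{\mathbb R_+^S}B_{S,k}\,dk,\qquad B_{S,k}(x)=\prod_{i\in S}u(e^{k_i}x_i)\prod_{i\notin S}u_0(x_i).$$
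Define $G_L$ by restricting each integral to $\sum k_i\le L$ and multiplying by $\chi$. The error bound follows from $\|\chi B_{S,k}\|_p\lesssim e^{-\sum k_i/p}$. After the substitutions $x_i\mapsto e^{-k_i}x_i$, $i\in S$, the functions $\chi B_{S,k}$ are bounded in Schwartz space. Thus $\|\chi B_{S,k}\|_\sharp\lesssim1$ and $\|G_L\|_\sharp\lesssim L^r$.

For the full set $S$, we also have $\|B_{S,k}\|_\sharp\lesssim1$, and $\chi B_{S,k}=B_{S,k}$ once all $k_i$ exceed a constant. Up to an error $O(L^{r-1})$ in $\|\cdot\|_\sharp$, we may therefore replace $G_L$ by
$$G(x)=\int_\Delta\prod_iu(e^{k_i}x_i)\,dk,\qquad\Delta=\Big\{k\in\mathbb R_+^r:\sum k_i\le L\Big\}.$$
The function $\Lambda(v)=-e^v\hat\phi'(e^v)$ is Schwartz and has integral $1$. With $M=1_\Delta*\Lambda^{\otimes r}$,
$$\hat G(\xi)=\frac{M(\log|\xi_1|,\dots,\log|\xi_r|)}{i^r\xi_1\cdots\xi_r}.$$
Translation by $z$ changes $1_\Delta$ by $O(|z|L^{r-1})$ in $L_1$. Hence $\|M\|_1=L^r/r!+O(L^{r-1})$, and the first and second derivatives of $M$ have $L_1$-norms $O(L^{r-1})$.

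For even $r$ and almost every $e$, we have $\Psi_e=\pm(2\pi)^{-r}I/(e_1\cdots e_r)$. Here $I$ is the function of Lemma 7.1(ii) for $m(v)=M(v+\log|e_1|,\dots,v+\log|e_r|)$. Under $\xi=\tau e$, the measure $d\tau\,de/(\tau|e_1\cdots e_r|)$ becomes $d\xi/|\xi_1\cdots\xi_r|$. Summing over the $2^r$ orthants in (3) gives
$$\|G\|_\sharp\le2\cdot2^r(2\pi)^{-r}\|M\|_1+O(L^{r-1}).\qquad□$$

**Proof of Theorem 3.1.**
*Upper bound.* It suffices to approximate $Q$ on $[-1,1]^d$. We can then integrate translates against $\nu$ and use Minkowski's inequality. Almost everywhere,
$$Q(x)=\sum_{S\subseteq\{1,\dots,d\}}2^{|S|-d}s_{|S|}(x_S),\qquad s_0=1.$$
Put $A=2L^\gamma/(\pi^\gamma\gamma!)$. Apply Lemma 7.2, with $\chi=1$ on $[-1,1]^{|S|}$, to the terms with $1\le|S|\le\gamma$. Together with the constant term they cost $2^{\gamma-d}\binom d\gamma A+O(L^{\gamma-1})$. For even $d$, there are no other terms.

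For odd $d$, the term $s_d$ remains. Let $x^{(i)}$ denote $x$ with its $i$-th coordinate removed. Write $\psi_i(x/|x|)=\chi_i(x^{(i)}/x_i)$. Then $\chi_i\in C_c^\infty(\mathbb R^\gamma)$, and $\chi_i=1$ near $0$ because the other $\psi_j$ vanish near the $i$-th axis. Since $\gamma$ is even,
$$s_d(x)=\sum_{i=1}^d\tfrac12\operatorname{sgn}(x_i)\,(\chi_is_\gamma)(x^{(i)}/x_i).$$
Replace each $\chi_is_\gamma$ by its approximant from Lemma 7.2. The identity
$$\operatorname{sgn}(x_i)\operatorname{sgn}(e\cdot x^{(i)}/x_i+b)=\operatorname{sgn}(e\cdot x^{(i)}+bx_i)$$
shows that each summand costs at most $A/2+O(L^{\gamma-1})$. The error bound persists, since the substitution $x^{(i)}=x_iz$ has Jacobian $|x_i|^\gamma\le1$.

In both cases the total cost is $\binom d\gamma A+O(L^{\gamma-1})$, and the error is $O(L^{\gamma-1}e^{-L/p})$. A choice $L=p\log(1/\varepsilon)+O(\log\log(1/\varepsilon))$ makes the error at most $\varepsilon/2$. The remaining $\varepsilon/2$ lets us pass to a finite network.

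*Lower bound.* Move the centre of $J$ to $0$, so that $f_*=Q$, and put $L=p\log(1/\varepsilon)$. Fix a smooth $\kappa$, with $0\le\kappa\le1$, compactly supported in the open simplex $\{v\in\mathbb R^\gamma:v_i>0,\ \sum v_i<1\}$. Choose $c>0$ so that $v_i\ge c$ and $\sum v_i\le1-c$ on its support. Define
$$\rho(x)=\frac{\kappa(-L^{-1}\log|x_1|,\dots,-L^{-1}\log|x_\gamma|)}{x_1\cdots x_\gamma}.$$
This function is supported in $|x_i|\le e^{-cL}$. Its integral over the positive orthant is $L^\gamma\int\kappa$. Since $\|\rho\|_1\lesssim L^\gamma$ and $\|\rho\|_\infty\le e^{(1-c)L}$, we have $\varepsilon\|\rho\|_{p'}\to0$, where $p'$ is conjugate to $p$.

By symmetry, $\int\vartheta(e\cdot x+b)\rho(x)\,dx=0$ if $be_1\cdots e_\gamma=0$. Otherwise we claim that, uniformly in $e$ and $b$,
$$\int\vartheta(e\cdot x+b)\rho(x)\,dx=\pm\frac{\pi^\gamma}2\,\kappa\Big(\big(L^{-1}\log|e_i/b|\big)_{i\le\gamma}\Big)+O(1/L),\tag{4}$$
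with a sign independent of $\kappa$.

First let $\kappa(v)=\prod\kappa_i(v_i)$, with possibly complex $\kappa_i\in C_c^\infty(0,1)$. Put
$$S_i(\xi)=\int_0^\infty\kappa_i(-L^{-1}\log x)\sin(\xi x)\frac{dx}x.$$
Lemma 7.1(i), applied with $\kappa_i$ and with $\kappa_i'$, gives
$$S_i(e^v)=\tfrac\pi2\kappa_i(v/L)+O(1/L),\qquad\tfrac d{dv}S_i(e^v)=O(1/L).$$
Also $\hat\rho(\xi)=(-2i)^\gamma\prod S_i(\xi_i)$. The image of $\rho\,dx$ under $x\mapsto e\cdot x$ is even and has mass zero. So the left side of (4) equals
$$\frac1\pi\int_0^\infty\hat\rho(\tau e)\sin(\tau b)\frac{d\tau}\tau.$$
A second application of Lemma 7.1(i) proves (4), with error $O(L^{-1}\prod\|\kappa_i\|_{C^2})$. A general $\kappa$ is its Fourier series on the unit cube multiplied by a fixed product cutoff. The coefficients decay rapidly, so (4) follows by summation.

For even $d$, pair $\rho$ with any network of total weight $W$ and error at most $\varepsilon$. This gives
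$$L^\gamma\int\kappa-o(1)\le(\pi^\gamma/2+o(1))\,W.$$

For odd $d$, use instead $\sum_{i=1}^d4\cdot1_{[1/4,1/2]}(x_i)\rho(x^{(i)})$, whose pairing with $Q$ is $dL^\gamma\int\kappa$. Consider the pairing of its $i$-th summand with a half-space. It vanishes if $e_j=0$ for some $j\ne i$. Otherwise, the main term of (4) can be nonzero only when
$$|b+e_ix_i|\le e^{-cL}\min_{j\ne i}|e_j|.$$
Choose $i_0$ minimizing $|e_i|$. For $i\ne i_0$, this confines $x_i$ to an interval of length at most $2e^{-cL}$. So the whole sum still has pairing at most $\pi^\gamma/2+o(1)$ in absolute value with every half-space, and the lower bound gains the factor $d$.

Finally, let $\int\kappa\to1/\gamma!$. □

The next lemma is a weak form of an extrapolation inequality for power sums. The idea of its polynomial construction is due to Halász (1983).

**Lemma 7.3** *If $F(k)=\sum_{i=1}^nc_iz_i^k$ with $|z_i|=1$, then $|F(0)|\le6\sum_{k=1}^{n^3}|F(k)|$.*

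**Proof.**
Put $r=1-1/n$ and $P(z)=(1-z)\sum_{j=0}^{n^2-1}(rz)^j$. On the unit circle, $|1-z|/|1-rz|\le2/(1+r)$. Since $r^{n^2}\le1/n$, it follows that $|P|\le(1-\frac1{2n})^{-1}(1+\frac1n)$ there.

The polynomial $\prod_iP(z/z_i)=1+\sum_{k=1}^{n^3}p_kz^k$ thus has modulus at most $2e<6$ on the circle, so $|p_k|\le6$. It vanishes at every $z_i$, which gives $F(0)=-\sum p_kF(k)$. □

A network that is small on a cube can have arbitrarily large weights. We now show that its restriction to a smaller ball nevertheless has a well-controlled extension. Put $J_0=[-10d,10d]^d$ and write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$.

**Lemma 7.4** *There is a continuous seminorm $\|\cdot\|_*$ on Schwartz space, depending only on $d$, with the following property. Every $g\in\mathcal N_n$ agrees almost everywhere on the unit ball with some $\tilde g\in\mathbb R+\mathcal N_n$ such that, for all Schwartz functions $\varphi$,*
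$$\Big|\int_{\mathbb R^d}\tilde g\varphi\Big|\le n^{d+6}\|g\|_{L_1(J_0)}\|\varphi\|_*.$$

**Proof.**
Write $g=c_0+\sum c_i\operatorname{sgn}(e_i\cdot x+b_i)$ almost everywhere, and put
$$g_j(x)=\sum_ic_i\psi_j(e_i)\zeta(b_i)\operatorname{sgn}(e_i\cdot x+b_i).$$
On the unit ball, $g-\sum_jg_j$ is a constant. Let $\tilde g$ be $\sum_jg_j$ plus this constant. It suffices to prove the estimate for each $g_j$, since testing with a fixed bump in the ball then bounds the constant. By symmetry, take $j=d$.

Choose $|y_0|<1$ and $t_\pm\in\pm(7d,8d)$ so that both points $(y_0,t_\pm)$ are farther than $2\delta$ from all $n$ hyperplanes. A random choice and a union bound permit $\delta=c/n$, with $0<c<1$ depending only on $d$. Put $Y=y-y_0$.

Let $I$ index the hyperplanes separating the two points. Every hyperplane that occurs in $g_d$ is a graph of slope at most $2d$, whose height over $y_0$ is at most $6d$ in absolute value. Hence it belongs to $I$. Changing signs if necessary, write the terms of $g$ indexed by $I$ as $c_i\operatorname{sgn}(t-a_i\cdot Y-s_i)$. Define
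$$F(\eta,\tau)=\sum_{l\in I}c_le^{-i(a_l\cdot\eta+s_l\tau)}.$$

Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[t_-,t_+]$, supported in $[t_--\delta,t_++\delta]$, and satisfying $|\chi'|\lesssim n$. For $|Y|\le\delta$, the vertical segment over the latter interval meets precisely the hyperplanes in $I$, and it meets them where $\chi=1$. Therefore
$$2F(\tau Y,\tau)=-\int g(y_0+Y,t)\,\partial_t\big(\chi(t)e^{-i\tau t}\big)\,dt,$$
and so
$$\int_{|Y|\le\delta}|F(\tau Y,\tau)|\,dY\lesssim(|\tau|+n)\|g\|_{L_1(J_0)}.\tag{5}$$

Given $\xi=(\eta,\tau)$, put $H=4(1+|\xi|)/\delta$. For $v$ in the unit ball of $\mathbb R^{d-1}$, Lemma 7.3 gives
$$|F(\xi)|\le6\sum_{k=1}^{n^3}|F(\eta+kv,\tau+kH)|.$$
Here $\tau+kH\in[kH/2,2kH]$, and $Y=(\eta+kv)/(\tau+kH)$ satisfies $|Y|\le\delta$. Average over $v$, change variables from $v$ to $Y$, and apply (5). We obtain
$$|F(\xi)|\lesssim\sum_{k\le n^3}kH^d\|g\|_{L_1(J_0)}\lesssim n^{d+6}(1+|\xi|)^d\|g\|_{L_1(J_0)}.\tag{6}$$

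Finally, $\int g_d\varphi=\sum_{i\in I}c_iR(a_i,s_i)$, where
$$R(a,s)=\psi_d(e)\zeta(b)\int\varphi(x)\operatorname{sgn}(t-a\cdot Y-s)\,dx$$
and $(e,b)$ are the normalized parameters of the hyperplane $t=a\cdot Y+s$. The function $R$ is supported in a fixed compact set. Its $C^{2d+1}$-norm is bounded by a Schwartz seminorm of $\varphi$, uniformly in $y_0$. Thus $|\hat R(\xi)|\lesssim(1+|\xi|)^{-2d-1}\|\varphi\|_*$. Fourier inversion and (6) finish the proof, after multiplying the seminorm by a constant. □

**Proof of Theorem 4.1.**
We work on $J_0$. A dilation, a translation and multiplication by a constant transfer the result to $J$. We may assume $n\le K^d$, since otherwise (iii) is the Cauchy–Schwarz inequality.

Fix a nonzero $\Phi\in C_c^\infty(\mathbb R^d)$ supported in $|z|<1/5$. Put
$$\lambda=10dK,\qquad\beta(\xi)=\hat\Phi(\xi)\zeta(2|\xi|/K).$$
For $k\in\mathbb Z^d$ with $|k|_\infty<K$, put $\xi_k=(0,\lambda)+k$ and
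$$h_k(y,t)=\int i\tau^d\,\beta\big((\tau y,\tau)-\xi_k\big)e^{-i\tau t}d\tau.$$
The support of $\beta(\cdot-\xi_k)$ lies within $\lambda/5$ of $(0,\lambda)$. Hence $h_k$ is a Schwartz function supported in $|y|\le1/4$, and $\int h_k\,dt=0$. We need three further properties.

*Rank.* For $z=(a,s)$, integration in $t$ and the substitution $\eta=\tau y$ give
$$\int\vartheta(t-a\cdot y-s)h_k\,dx=\int\beta(\xi-\xi_k)e^{-i\xi\cdot z}d\xi=C(z)e^{-ik\cdot z},$$
where $C(z)$ does not depend on $k$. Bounded functions independent of $t$ pair to zero with $h_k$. So, with $\tilde g$ from Lemma 7.4, the sequence $m(k)=\int\tilde gh_k$ is a sum of at most $n$ exponentials.

The matrix $(m(k-l))$, indexed by $k,l\in\{0,\dots,K-1\}^d$, therefore has rank at most $n$. The modulus of its trace is at most $\sqrt n$ times its Hilbert–Schmidt norm. Thus
$$|m(0)|^2\le\frac n{K^d}\sum_k|m(k)|^2.\tag{7}$$

*A Bessel inequality.* Let $u\in L_2(\mathbb R^d)$, and let $U(y,\tau)$ be its Fourier transform in $t$. Then
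$$\int uh_k=\int i\tau\,\beta(\xi-\xi_k)\,U(\eta/\tau,\tau)\,d\xi,\qquad\xi=(\eta,\tau).$$
Both $\int|\beta|$ and $\sup_\xi\sum_k|\beta(\xi-\xi_k)|$ are bounded uniformly in $K$. By Cauchy–Schwarz and Plancherel,
$$\sum_k\Big|\int uh_k\Big|^2\lesssim\iint_{|\tau-\lambda|\le\lambda/5}\tau^{d+1}|U(y,\tau)|^2dy\,d\tau\lesssim\lambda^{d+1}\|u\|_2^2.\tag{8}$$

*Localization.* Let $\Phi_K$ be the inverse Fourier transform of $\beta$, and put $R_k(z)=\Phi_K(z)e^{i\xi_k\cdot z}$. Fourier inversion in $\tau$ gives
$$h_k(y,t)=2\pi i\,(i\partial_t)^d\int_{\mathbb R^{d-1}}R_k(a,-t-a\cdot y)\,da.$$
If $|y|\le1$ and $|t|\ge1/3$, the argument of $R_k$ has length at least $|t|/\sqrt2>1/5$. There $\Phi_K=\Phi_K-\Phi$, and this difference is $O(K^{-N})$ in every Schwartz seminorm, for every $N$. Differentiating the exponential costs only powers of $K$.

Put $h_k^\circ=\zeta(3t)h_k$, which is supported in the unit ball. We have shown that $h_k-h_k^\circ=O(K^{-N})$ in every Schwartz seminorm, uniformly in $k$. By Lemma 7.4 and $n\le K^d$, for every $N$,
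$$m(k)=\int gh_k^\circ+O\big(K^{-N}\|g\|_{L_2(J_0)}\big).$$
Now use (7), and (8) with $u=\zeta(3t)1_{J_0}g$. This yields
$$\Big|\int gh_0^\circ\Big|\lesssim\sqrt{n/K^d}\;\lambda^{(d+1)/2}\|g\|_{L_2(J_0)}.\tag{9}$$

*The example.* Plancherel's theorem gives
$$\|h_0\|_2^2=2\pi\int\tau^{d+1}|\beta(\xi-\xi_0)|^2d\xi\asymp\lambda^{d+1},$$
and the same order holds for $h_0^\circ$ when $K$ is large. Differentiating the definition of $h_0$ and substituting $\eta=\tau y$ gives $\sup_t\int|Dh_0(y,t)|\,dy\lesssim\lambda^{j+1}$ for each partial derivative $D$ of order $j\le d$. So the derivatives of $h_0^\circ$ of order $d$ have $L_1$-norms $O(\lambda^{d+1})$.

Take whichever of $\operatorname{Re}h_0^\circ$ and $\operatorname{Im}h_0^\circ$ has the larger $L_2$-norm, and multiply it by $c\lambda^{-d-1}$ with $c$ small. The resulting function satisfies (i) and (ii). Since $g$ is real, (9) gives (iii). □

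For the upper bound in Theorem 5.1, we decompose $f\in\mathcal T$ by frequency in each variable. Put $q=\zeta\vartheta$. Integration by parts gives $|\hat q^{(r)}(\tau)|\lesssim(1+|\tau|)^{-1-r}$ for each $r$. Take a real Littlewood–Paley decomposition $q=\sum_{m\ge0}q_m$, with $\hat q_0$ supported in $[-2,2]$ and $\hat q_m$ in $2^{m-1}\le|\tau|\le2^{m+1}$ for $m\ge1$. The functions $q_m(2^{-m}\cdot)$ and $(\zeta q_m)(2^{-m}\cdot)$ are then bounded in Schwartz space.

For a multi-index $k\ge0$, write $|k|=\sum k_i$ and
$$f_k(x)=\int_J\prod_iq_{k_i}(x_i-y_i)\,d\nu(y).$$
Since $q=\vartheta$ on $[-1,1]$,
$$f=\sum_kf_k\ \text{ in }L_p(J),\qquad\|f_k\|_p\lesssim2^{-|k|/p}.\tag{10}$$

**Lemma 7.5** *Let $2\le p<\infty$, $k\ne0$, $m=\max k_i$ and $c_1=\min\{1/p,1/(d+1)\}$. For each integer $N\ge1$, a network with $O(N)$ units and total weight $O(1)$ approximates $f_k$ in $L_p(J)$ with error*
$$\lesssim N^{-\alpha}\min\big\{1,\;N^{1/d}2^{-m},\;2^{|k|-m}N^{-(d-1)/d}\big\}^{c_1}.$$

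**Proof.**
Assume $k_1=m$, and put $h=2^{-m-1}$ and $P_i=\widehat{\zeta q_{k_i}}$. For $1/4\le|s|\le1$ and $|x_i|\le1$, Poisson summation gives
$$q_{k_i}(x_i)=\frac{|s|}{2\pi}\sum_{j_i\in\mathbb Z}P_i(sj_i)e^{isj_ix_i}.$$
Insert these identities, for $i\ge2$, into the Fourier integral of $q_m(x_1)$, with $s=h\tau$. On $[-1,1]^d$ we obtain
$$\prod_iq_{k_i}(x_i)=\sum_{j\in\mathbb Z^{d-1}}\Psi_j(v_j\cdot x/h),\qquad v_j=(1,hj),$$
where $\Psi_j(t)=\int A_j(s)e^{ist}ds$ is real and
$$A_j(s)=(2\pi)^{-d}h^{-1}\hat q_m(s/h)\prod_{i\ge2}|s|P_i(sj_i).$$
The function $A_j$ is supported in $1/4\le|s|\le1$. The Schwartz bounds above give
$$\|A_j\|_{C^2}\lesssim\omega_j:=\prod_{i\ge2}2^{-k_i}(1+2^{-k_i}|j_i|)^{-2},\qquad\sum_j\omega_j\lesssim1.$$
Hence $\|\Psi_j'\|_1\lesssim\omega_j$. The Fourier transform of $1_{[0,1)}$ has no zero in $[-1,1]$, so also $\Psi_j=1_{[0,1)}*\Gamma_j$ with $\|\Gamma_j\|_1\lesssim\omega_j$.

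Integrating translates against $\nu$ gives $f_k(x)=\sum_jF_j(v_j\cdot x)$ on $J$. Each $F_j$ is smooth, vanishes at $\pm\infty$, and has $\|F_j'\|_1\lesssim\omega_j$. Each summand is also an integral of indicators of the slabs (1), against a measure of total variation $O(\omega_j)$. Proposition 2.2 now gives the bounds corresponding to the first two entries of the minimum.

For the third entry, we may assume $z:=2^{|k|-m}N^{-(d-1)/d}\le1$. Put $R=z^{-1/(d+1)}$. The indices with $|j_i|>R2^{k_i}$ for some $i$ have $\sum\omega_j\lesssim1/R$. Proposition 2.2 approximates their sum with error $O(N^{-\alpha}/R)$.

There remain $O(R^{d-1}2^{|k|-m})$ indices. For these, replace $F_j$ by $N^{-1}\lfloor NF_j+U_j\rfloor$, where the $U_j$ are independent and uniform on $(0,1)$. By Banach's indicatrix formula, the expected number of points where $NF_j+U_j$ is an integer equals $N\|F_j'\|_1$. The replacements therefore form, almost everywhere, a network with $O(N)$ units in expectation and output weights $\pm1/N$.

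At each $x$, the rounding errors are independent, have mean zero, and are bounded by $1/N$. By the Marcinkiewicz–Zygmund inequality, their sum $D$ satisfies
$$(\mathbb E\|D\|_p^p)^{1/p}\lesssim N^{-1}\big(R^{d-1}2^{|k|-m}\big)^{1/2}=N^{-\alpha}z^{1/(d+1)}.$$
Markov's inequality gives an outcome satisfying both the size bound and the error bound. □

**Proof of Theorem 5.1.**
*Lower bound.* Take $K=\lceil Cn^{1/d}\rceil$ in Theorem 4.1, with $C$ so large that the factor in (iii), including its constant, is at most $1/2$. For every $g\in\mathcal N_n$,
$$\|f-g\|_p\ge\|f-g\|_2\ge\tfrac{\sqrt3}2\|f\|_2\gtrsim n^{-\alpha}.$$

*Upper bound.* Let $n\ge2$. By (10), discarding all $k$ with $|k|>2p\log_2n$ costs $O(1/n)$. The block $f_0$ satisfies $\int(1+|\xi|)|\hat f_0|\lesssim1$, so its variation with respect to half-spaces on $J$ is $O(1)$ (Barron, 1993). Proposition 2.2 approximates it with $O(n)$ units and error $O(n^{-\alpha})$.

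For every other $k$, put $l_i=k_i-\frac1d\log_2n$, $\mu=\max l_i$ and $\|l\|=\sum|l_i|$. There is $c_2>0$, depending only on $d$, such that
$$\min\Big\{-\mu,\ \sum_il_i-\mu\Big\}\le-c_2\|l\|.\tag{11}$$
To see this, note that the left side is continuous and positively homogeneous in $l$. If $\mu>0$, its first entry is negative. If $\mu\le0$ and $l\ne0$, its second entry is negative, because $d\ge2$. Compactness gives (11).

Fix $0<\delta\le1/(2p+1)$ with $(\alpha+c_1)\delta<c_1c_2$. Apply Lemma 7.5 with $N_k=\lceil n2^{-\delta\|l\|}\rceil$. Since $\|l\|\le(2p+1)\log_2n$, we have $N_k\asymp n2^{-\delta\|l\|}$, and so $\sum N_k\lesssim n$. By (11), the error for $f_k$ is
$$\lesssim n^{-\alpha}\,2^{((\alpha+c_1)\delta-c_1c_2)\|l\|}.$$
These errors sum to $O(n^{-\alpha})$. There are $O(\log^dn)$ blocks, each of total weight $O(1)$. Replacing $n$ by a fixed fraction of $n$ gives at most $n$ units. The finitely many small values of $n$ are covered by $\|f\|_p\le1$. □

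**Proof of Proposition 5.2.**
Put $x_0=(\frac12,\frac12,\frac34,\dots,\frac34)$. For any network $g$, the sum $g(x_0+z)+g(x_0-z)$ is almost everywhere constant for small $z$, because this is true of each unit. The corresponding sum for $f_*$ equals $\vartheta(z_1z_2)$ almost everywhere, and takes both values $0$ and $1$ on sets of positive measure. Hence $2\|f_*-g\|_\infty\ge1/2$. □

## References

Aistleitner, C., Bilyk, D., & Nikolov, A. (2018). Tusnády's problem, the transference principle, and non-uniform QMC sampling. In *Monte Carlo and Quasi-Monte Carlo Methods 2016*. Springer.

Aistleitner, C., & Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. *Acta Arithmetica*, **167**, 143–171.

Barron, A. R. (1992). Neural net approximation. In *Proceedings of the 7th Yale Workshop on Adaptive and Learning Systems* (pp. 69–72).

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, **39**, 930–945.

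Blei, R., Gao, F., & Li, W. V. (2007). Metric entropy of high dimensional distributions. *Proceedings of the AMS*, **135**, 4009–4018.

Chazelle, B., & Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, **4**, 467–489.

Edholm, P. R., & Herman, G. T. (1987). Linograms in image reconstruction from projections. *IEEE Transactions on Medical Imaging*, **6**, 301–307.

Halász, G. (1983). On the first and second main theorem in Turán's theory of power sums. In *Studies in Pure Mathematics*. Birkhäuser.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, **69**, 217–232.

Kainen, P. C., Kůrková, V., & Vogt, A. (2007). A Sobolev-type upper bound for rates of approximation by linear combinations of Heaviside plane waves. *Journal of Approximation Theory*, **147**, 1–10.

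Kůrková, V., Kainen, P. C., & Kreinovich, V. (1997). Estimates of the number of hidden units and variation with respect to half-spaces. *Neural Networks*, **10**, 1061–1068.

Liu, Y., Mao, T., & Zhou, D.-X. (2024). Approximation of functions from Korobov spaces by shallow neural networks. *Information Sciences*, **670**.

Ma, L., Siegel, J. W., & Xu, J. (2022). Uniform approximation rates and metric entropy of shallow neural networks. *Research in the Mathematical Sciences*, **9**.

Makovoz, Y. (1996). Random approximants and neural networks. *Journal of Approximation Theory*, **85**, 98–109.

Mao, T., Siegel, J. W., & Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

Matoušek, J. (1999). *Geometric Discrepancy*. Springer.

Matoušek, J., Welzl, E., & Wernisch, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, **13**, 455–466.

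Ongie, G., Willett, R., Soudry, D., & Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets: The multivariate case. In *International Conference on Learning Representations*.

Petrushev, P. P. (1998). Approximation by ridge functions and neural networks. *SIAM Journal on Mathematical Analysis*, **30**, 155–189.

Siegel, J. W., & Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Foundations of Computational Mathematics*, **24**, 481–537.

Wang, Y. (2026). Sharp approximation rates for shallow ReLU neural networks on critical Besov classes. arXiv:2609.06418.

Zaitsev, A. Yu. (1994). Non-stability of the inversion of the Radon transform. *Zapiski Nauchnykh Seminarov POMI*, **216**, 76–85.
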